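# An Exact Consistency Criterion for Poincaré Inequalities and Signal Sampling on Graphon Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting the nodes at which to sample a bandlimited signal is expensive on a large graph, so one would like to select them once, while the graph is still small. Le, Ruiz and Jegelka proved a Poincaré inequality for graphons and showed that Gaussian elimination yields consistent sampling sets when the graphon is a well-separated mixture. We determine all graphons for which this sampling theory is consistent. Among graphons with finite-dimensional Paley–Wiener spaces, the optimal Poincaré constants of the sampled graphs converge to those of the graphon if and only if, asymptotically, no node has a positive fraction of leaves among its neighbors. We express this as an explicit condition on the graphon and show that it also characterizes consistency of uniqueness sets. Under this condition, randomly pivoted Gaussian elimination returns a set of minimum size that remains a uniqueness set on larger graphs with probability tending to one. Its stability bound depends only on its size and the confidence level. An integral form of the condition characterizes when one set works for all future graphs at once.

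## 1 Introduction

Many networks grow while they are being measured. If the signals of interest have low bandwidth, a few nodes determine them everywhere. But bandwidth is defined by the Laplacian of the current graph, and each new node changes that Laplacian. This paper asks when a choice of sampling nodes survives the growth.

**Graphons and growing graphs.** A graphon $W$ generates a nested sequence of random graphs $G_1\subset G_2\subset\cdots$ and is also their limit. It is therefore a natural object on which to pose a sampling problem for the whole sequence.

**Graphon signal sampling.** Le, Ruiz and Jegelka (2024) developed this idea for the normalized Laplacian. Their first main result extends the Poincaré inequality of Pesenson (2008) to graphons and uses it to certify uniqueness sets. Their second is a consistency theorem: for a well-separated mixture of $K$ components, Gaussian elimination on the eigenvectors of $G_n$ finds $K$ nodes that form a uniqueness set on large graphs. These results raise the following question.

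**Problem 1.** For which graphons do Poincaré inequalities and uniqueness sets pass from $W$ to $G_n$, and from $G_n$ to the later graphs $G_m$?

**Current limitations.** The Poincaré inequality of Le et al. concerns only the limit $W$. Their consistency theorem inherits the hypotheses of Schiebinger, Wainwright and Yu (2015), which require nearly separated components and force the degree function to be bounded below. Its success probability contains a factor $(1-\alpha)^K$, and the bound on $\alpha$ does not vanish as $n$ grows. Some hypothesis is unavoidable: we show that consistency fails for the Lipschitz graphon $\min(x,y)^2$.

**Contributions.** We solve Problem 1 for arbitrary measurable graphons, with consistency required at all bandwidths below $1$.

1. We give a necessary and sufficient condition for consistency of optimal Poincaré constants and of uniqueness sets, both in probability and almost surely (Theorem 1). Leaves are the only obstruction.
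2. We prove a Poincaré inequality for the low-degree nodes, with constant close to $1$, on the graphon and on its samples (Theorem 2). It applies even where degrees do not concentrate.
3. We prove consistency of randomly pivoted Gaussian elimination for every graphon satisfying the condition (Theorem 3). No mixture structure, separation, positive definiteness or degree lower bound is needed. The success probability tends to $1$, and reconstruction is stable.

### 1.1 Related Work

**Sampling on graphons.** The closest work is Le et al. (2024). Parada-Mayorga and Ribeiro (2024) compare Poincaré-type constants along convergent sequences for the adjacency operator. Führ and Ghandehari (2025) prove consistent sampling by local averages for the combinatorial Laplacian, assuming that degrees converge uniformly. Neither of these two operators divides by the degrees, which is the source of the difficulty here.

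**Normalized Laplacians of random graphs.** Von Luxburg, Belkin and Bousquet (2008) prove spectral consistency for similarities bounded away from zero. Diao et al. (2016) allow degrees that are only positive almost everywhere. They prove convergence of normalized Laplacians in the sense of graph limits and, under further hypotheses, consistency of spectral clustering. The lower tail of the degree function also governs connectivity of graphon samples (Hladký and Viswanathan, 2023; Gacitúa Fuentes, Kiwi and Pavez-Signé, 2026). Our condition allows disconnected samples.

We borrow three techniques: separating low-degree nodes from a core (as in Hoffman, Kahle and Paquette, 2012), bounding a spectral radius by orienting edges (as in Hayes, 2006), and approximating kernels by finite rank (Koltchinskii and Giné, 2000).

**Determinantal sampling.** Our pivoting rule is the sampler of Hough et al. (2006), which Tremblay, Amblard and Barthelmé (2017) applied to bandlimited signals on a fixed graph. Our stability estimate is the continuous form of a volume sampling bound of Avron and Boutsidis (2013). Continuum limits of determinantal processes are studied by Jaquard and Keriven (2026) and Tran, Gupta and Ghosh (2026). Our concern is whether the selected nodes remain valid after the graph has changed.

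## 2 Preliminaries

### 2.1 Graph Signal Processing

**Setup.** Let $G_n$ be a simple graph on $[n]$ with adjacency matrix $A$ and degrees $D_i$. Let $N_n$ have entries $A_{ij}/\sqrt{D_iD_j}$, with $0/0=0$, and put $L_n=\mathrm{Id}-N_n$. As in Le et al., an isolated node contributes the eigenvalue $1$ to $L_n$.

**Paley–Wiener spaces and uniqueness sets.** The space $PW_\lambda(G_n)$ is spanned by the eigenvectors of $L_n$ with eigenvalue at most $\lambda$. We write $\Pi_n$ for the orthogonal projection onto it. A set $J\subseteq[n]$ is a *uniqueness set* if the only signal in this space that vanishes on $J$ is zero. The least size of such a set is $\dim PW_\lambda(G_n)$.

### 2.2 Graphon Signal Processing

**Graphons and their samples.** Throughout, $W:[0,1]^2\to[0,1]$ is symmetric, measurable and not almost everywhere zero. Its degree function is $d(x)=\int W(x,y)\,dy$. Draw independent uniform points $x_1,x_2,\ldots$ and, given these, join each pair $i\ne j$ independently with probability $W(x_i,x_j)$. The graph $G_n$ is induced on $[n]$. We write $d_i=d(x_i)$. Almost surely, nodes with $d_i=0$ stay isolated forever.

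**Graphon Laplacian.** Let $T$ be the operator on $L^2[0,1]$ with kernel $\bar W(x,y)=W(x,y)/\sqrt{d(x)d(y)}$, taken to be $0$ if a degree vanishes. Put $\mathcal L=\mathrm{Id}-T$. The operator $T$ is a self-adjoint contraction (Lemma 1), but it need not be compact.

Let $PW_\lambda(W)$ be the spectral subspace of $\mathcal L$ for $[0,\lambda]$, and let $K(\lambda)$ be its dimension. Since $\mathcal L\sqrt d=0$, we have $K(\lambda)\ge1$. We say that $W$ has *discrete low spectrum* if $K(\lambda)<\infty$ for all $\lambda<1$. Equivalently, the positive part $T_+$ is compact. A bandwidth $\lambda\in(0,1)$ is *regular* if it is not an eigenvalue of $\mathcal L$. This excludes only countably many values.

## 3 Sampling Theory for Growing Graphs

We compare $W$ with its samples through Poincaré constants and through stability of reconstruction.

**Definition 1 (Optimal Poincaré constants).** For $S\subseteq[0,1]$ of positive measure, put $S_n=\{i\le n:x_i\in S\}$ and
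$$\sigma(S)=\inf_{0\ne X\in L^2(S)}\frac{\|\mathcal LX\|}{\|X\|},\qquad \sigma_n(S)=\inf_{0\ne f\in\mathbb R^{S_n}}\frac{\|L_nf\|}{\|f\|},$$
where signals are extended by zero.

Thus $1/\sigma(S)$ is the least $\Lambda$ for which $\|X\|\le\Lambda\|\mathcal LX\|$ holds on $L^2(S)$. Le et al. take $\Lambda=1/\lambda_1(\Gamma(S))$, where $\Gamma(S)$ is a graphon containing two copies of $S$. The optimal constant can be much smaller. For $W\equiv1$ and $|S|=1-p$ we have $\sigma(S)=\sqrt p$, whereas the function equal to $\pm1$ on the two copies shows that $\lambda_1(\Gamma(S))\le p$.

**Definition 2 (Stable sets).** A set $J\subseteq[m]$ is *$C$-stable* for $PW_\lambda(G_m)$ if
$$\frac1m\sum_{i\le m}f(i)^2\le C\sum_{i\in J}f(i)^2\qquad\text{for all }f\in PW_\lambda(G_m).$$
When $K(\lambda)<\infty$, it is *$C$-stable* for $PW_\lambda(W)$ if $\|X\|^2\le C\sum_{i\in J}X(x_i)^2$ on that space.

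Point values are defined by fixing representatives of a basis. Almost surely, the choice has no effect. Every stable set is a uniqueness set.

Next we describe the obstruction. A *leaf* is a node of degree one. Let $\ell_i$ be the fraction of neighbors of $i$ that are leaves, with $\ell_i=0$ if $i$ is isolated, and set
$$\ell(G_n)=\max_{i\le n}\ell_i.$$
To detect this quantity on the graphon, define
$$B_t=\{y:0<d(y)\le t\},\qquad w_t(x)=\int_{B_t}W(x,y)\,dy,$$
$$r_\epsilon(x)=\inf\{t\in(0,d(x)]:w_t(x)\ge\epsilon\, d(x)\},\qquad \inf\emptyset=\infty.$$
In words, $r_\epsilon(x)$ is the $\epsilon$-quantile of the degrees of the neighbors of $x$, provided that this quantile is at most $d(x)$.

**Definition 3 (Tame graphons).** The graphon $W$ is *tame* if, for every $\epsilon\in(0,1)$,
$$\iint_{B_t\times B_t}W=o(t^2)\quad\text{and}\quad|\{r_\epsilon\le t\}|=o(t)\qquad(t\to0).$$
It is *strongly tame* if, for every $\epsilon\in(0,1)$,
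$$\iint\frac{W(x,y)}{(d(x)\vee d(y))^2}\,dx\,dy<\infty\quad\text{and}\quad\int\frac{dx}{r_\epsilon(x)}<\infty.$$

At the scale $t\approx1/n$, the first condition rules out isolated edges in $G_n$, and the second rules out larger hubs surrounded by leaves. Strong tameness implies tameness. Both hold when $d$ is bounded below, and hence under the hypotheses of the consistency theorem of Le et al.

## 4 Main Results

### 4.1 Consistency of Poincaré inequalities and uniqueness sets

Our main theorem makes no assumption on the graphon.

**Theorem 1 (Exact criterion).** *The following are equivalent.*

- **(a)** *$W$ is tame.*
- **(b)** *$\ell(G_n)\to0$ in probability.*
- **(c)** *$W$ has discrete low spectrum, and $\sigma_n(S)\to\sigma(S)$ in probability for every $S$ of positive measure.*
- **(d)** *$W$ has discrete low spectrum, and for every regular $\lambda$, the space $PW_\lambda(G_n)$ has a uniqueness set of $K(\lambda)$ nodes with probability tending to $1$.*
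- **(e)** *For all $\lambda,\delta\in(0,1)$ there are finite $s$ and $C$ such that*
$$\liminf_{m\to\infty}\mathbb P\big([s]\text{ is $C$-stable for }PW_\lambda(G_m)\big)\ge1-\delta.$$

*The following are also equivalent.*

- **(a′)** *$W$ is strongly tame.*
- **(b′)** *Statement (b) holds with almost sure convergence.*
- **(c′)** *Statement (c) holds with almost sure convergence.*
- **(d′)** *Statement (d) holds with "almost surely for all large $n$" in place of "with probability tending to $1$".*
- **(e′)** *For all $\lambda,\delta\in(0,1)$ there are finite $s$ and $C$ such that, with probability at least $1-\delta$, the set $[s]$ is $C$-stable for $PW_\lambda(G_m)$ for all $m\ge s$.*

By (c), a Poincaré inequality on a tame graphon holds on its samples with asymptotically the same constant. In particular, if $\lambda<\sigma(S)$, then $[n]\setminus S_n$ is a uniqueness set for $PW_\lambda(G_n)$ with probability tending to $1$, because $\|L_nf\|\le\lambda\|f\|$ on that space. By (e), using a larger fixed number of nodes cannot restore stable sampling when tameness fails.

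The proof is completed in Appendix E. Its main step is the following inequality. Let $T^\tau$ be $T$ with its kernel set to zero where $d(x)\wedge d(y)\le\tau$. Let $N_m^\tau$ be $N_m$ with its entries set to zero where $d_i\wedge d_j\le\tau$.

**Theorem 2 (Poincaré inequality for low-degree nodes).** *Let $\epsilon\in(0,1)$ and $\tau>0$ satisfy $|\{r_\epsilon\le t\}|\le\epsilon t/4$ for all $t\le\tau$. Put*
$$\beta_\epsilon(n)=28n^2\iint W(x,y)\,e^{-\epsilon n(d(x)\vee d(y))/8}\,dx\,dy+\frac{30n}{\epsilon}\int e^{-\epsilon n r_\epsilon(x)/8}\,dx.$$
*Then $\|T-T^\tau\|\le3\sqrt\epsilon$. For each $n\ge2$, with probability at least $1-\beta_\epsilon(n)$,*
$$\|N_m-N_m^\tau\|\le7\sqrt\epsilon\qquad\text{for all }m\in[n,2n].$$
*Consequently $\|\mathcal LX\|\ge(1-3\sqrt\epsilon)\|X\|$ for $X$ supported on $B_\tau$. On the event above, $\|L_mf\|\ge(1-7\sqrt\epsilon)\|f\|$ for $f$ supported on $\{i:d_i\le\tau\}$.*

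*If $W$ is tame, such a $\tau$ exists for each $\epsilon$, and $\beta_\epsilon(n)\to0$. If $W$ is strongly tame, then also $\sum_j\beta_\epsilon(2^j)<\infty$.*

The proof is in Appendix C. It assigns each edge with a low-degree endpoint to one of its two ends, so that every node receives a small fraction of its own edges. A node whose degree is unusually small passes its edges to its neighbors.

### 4.2 Gaussian elimination and reuse of uniqueness sets

We now construct a reusable set of minimum size. Let $W$ be tame and $\lambda$ regular. Put $K=K(\lambda)$, and let $\varphi_1,\dots,\varphi_K$ be an orthonormal eigenbasis of $PW_\lambda(W)$. Define
$$\kappa(x,y)=\sum_{a=1}^K\varphi_a(x)\varphi_a(y),\qquad \rho(z_1,\dots,z_K)=\frac1{K!}\det\big(\kappa(z_a,z_b)\big)_{a,b\le K}.$$
The function $\rho$ is a probability density. Let $J_n$ be the list of pivots returned by Gaussian elimination on $\Pi_n$, with the random pivoting rule of Section 5. This procedure sees only $G_n$ and $\lambda$.

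**Theorem 3 (Consistency of Gaussian elimination).** *Let $W$ be tame and $\lambda$ regular.*

1. *We have $\mathbb P(|J_n|=K)\to1$, and the law of $(x_i)_{i\in J_n}$ converges in total variation to the law with density $\rho$.*
2. *For every $\delta\in(0,1)$,*
$$\liminf_{n\to\infty}\ \inf_{m\ge n}\ \mathbb P\Big(J_n\text{ is }\tfrac K\delta\text{-stable for }PW_\lambda(W)\text{ and for }PW_\lambda(G_m)\Big)\ge1-\delta.$$
3. *If $W$ is strongly tame, then*
$$\liminf_{n\to\infty}\mathbb P\Big(J_n\text{ is }\tfrac K\delta\text{-stable for }PW_\lambda(W)\text{ and for }PW_\lambda(G_m)\text{ for all }m\ge n\Big)\ge1-\delta.$$

The proof is in Appendix D. Letting $\delta\to0$ shows that the corresponding probabilities of uniqueness tend to $1$. By parts (e) and (e′) of Theorem 1, neither hypothesis can be weakened if its conclusion is to hold at all regular bandwidths.

For a $K$-block model with $K(\lambda)=K$, the density $\rho$ selects one uniform point from each block. Part 1 therefore extends the conclusion of Le et al. that elimination draws one sample from each component.

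## 5 Algorithm

Given $G_n$ and $\lambda$:

1. Compute $\Pi_n$ and set $M=\Pi_n$.
2. While $M\ne0$, choose a pivot $i$ with probability $M_{ii}/\operatorname{tr}M$, append it to $J_n$, and replace $M$ by $M-Me_ie_i^\top M/M_{ii}$.
3. Use $J_n$ as the sampling set on the later graphs.

If $M$ is an orthogonal projection, step 2 subtracts the projection onto $Me_i$. The result is an orthogonal projection of rank one less. If $\Pi_n$ has rank $K$, the successive traces are therefore $K,K-1,\dots,1$. The product of the pivot values is the corresponding principal minor. Hence, for every ordered tuple $J\in[n]^K$,
$$\mathbb P(J_n=J\mid G_n)=\frac1{K!}\det\big(\Pi_n(i,j)\big)_{i,j\in J}.\tag{1}$$

**Runtime analysis.** Given the $K$ eigenvectors, step 2 takes $O(nK^2)$ operations, since only the diagonal and the pivot columns of $M$ are needed. The cost of selection does not depend on the size of the later graph.

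## 6 Examples

**Thin degree tails.** Suppose $|B_t|=o(t)$. Then $\iint_{B_t^2}W=o(t^2)$. A finite value $r=r_\epsilon(x)$ satisfies $\epsilon r\le\epsilon d(x)\le w_r(x)\le|B_r|$, so $r_\epsilon$ is bounded away from zero. Thus $W$ is tame. If $\int_{d>0}1/d<\infty$, then $|B_t|=o(t)$ and $\iint W/(d(x)\vee d(y))^2\le\int_{d>0}1/d$, so $W$ is strongly tame.

**Degree-corrected block models.** Suppose $W(x,y)\le Cd(x)d(y)$. The first integrand in the definition of strong tameness is then at most $C$. Also $w_t(x)\le Ct\,d(x)$, which gives $r_\epsilon\ge\epsilon/C$. So $W$ is strongly tame. This covers every model $g(x)g(y)p_{c(x)c(y)}$ with finitely many blocks, however small the weights $g$ become. Its samples may have many isolated nodes and leaves.

**A phase transition.** Let $W(x,y)=g(\min(x,y))$, where $g(x)=x^\alpha$ with $\alpha>0$, or $g(x)=x^2\log(e/x)$. Then $d$ is increasing and $d\asymp g$. It follows that $\bar W$ is bounded and $w_t(x)\le C|B_t|d(x)$, so $r_\epsilon$ is bounded away from zero. At $t=d(x)$ we have
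$$t^{-2}\iint_{B_t^2}W\asymp\frac{x^2}{g(x)},\qquad\text{and also}\qquad\iint\frac{W(x,y)}{(d(x)\vee d(y))^2}\asymp\int_0^1\frac{x\,dx}{g(x)}.$$
Thus $\min(x,y)^\alpha$ is strongly tame for $\alpha<2$ and is not tame for $\alpha\ge2$. The logarithmic example is tame but not strongly tame.

**The second condition is needed.** Take disjoint sets $H_0,H_j,H_j'$ ($j\ge1$) of measures $1/2$, $64^{-j}$ and $4^{-j}$. Let $W$ equal $1$ on $H_0^2$, $4^{-j}$ on $H_j\times H_j'$, and $64^{-j}$ on $H_j'\times H_0$. Extend it by symmetry and by zero. Then $d=16^{-j}$ on $H_j$, and $64^{-j}/2<d<64^{-j}$ on $H_j'$.

The blocks of index $j$ contribute $O(4^{-j})$ to both $\iint\bar W^2$ and $\iint W/(d(x)\vee d(y))^2$, so both integrals are finite. However, $r_\epsilon\le64^{-j}=|H_j|$ on $H_j$, so $W$ is not tame.

## A Extra Notation

We write $P_S$ for multiplication by the indicator of $S$. For a compact self-adjoint operator or a symmetric matrix, $\mu_k^+$ denotes the $k$-th largest positive eigenvalue, or $0$ if there is none. By Weyl's inequality, $\mu_k^+$ is $1$-Lipschitz in the operator norm.

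For $g\in L^2$, let $R_ng=n^{-1/2}(g(x_i))_{i\le n}$. A *finite-rank kernel* is a finite sum $F=\sum_ac_af_a\otimes f_a$ with $f_a\in L^2$. We put $F_n=\sum_ac_a(R_nf_a)(R_nf_a)^\top$. The strong law gives $\langle R_nf,R_ng\rangle\to\langle f,g\rangle$. Taking the $f_a$ orthonormal, we deduce that almost surely
$$\|F_n\|\to\|F\|,\quad\mu_k^+(F_n)\to\mu_k^+(F),\quad\|F_nR_ng-R_nFg\|\to0,\quad\|F_n^2-(F^2)_n\|\to0.\tag{2}$$
Given $x_i$, the degree of $i$ in $G_n$ is $\mathrm{Bin}(n-1,d_i)$. Hoeffding's inequality and Borel–Cantelli give
$$\max_{i\le n}|D_i/n-d_i|\to0\quad\text{almost surely}.\tag{3}$$

For $k\ge0$, let $\Delta_k=(2^{-k-1},2^{-k}]$ and
$$a_k=4^k\iint W(x,y)\,\mathbf 1\{d(x)\vee d(y)\in\Delta_k\},\qquad b_k(\epsilon)=2^k|\{r_\epsilon\in\Delta_k\}|.$$
Summing geometric series shows that $W$ is tame exactly when $a_k+b_k(\epsilon)\to0$ for each $\epsilon$. It is strongly tame exactly when these sequences are summable.

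## B Additional Background

The results of this appendix hold for every graphon. The first is a form of Schur's test. It also holds for finite graphs, with sums in place of integrals.

**Lemma 1.** *Suppose $0\le U\le W$ and $\int U(x,y)\,dy\le\gamma\, d(x)$. Then the kernel $U(x,y)/\sqrt{d(x)d(y)}$ has operator norm at most $\sqrt\gamma$. Hence any kernel between $0$ and $U+U^\top$ has norm at most $2\sqrt\gamma$ after the same normalization.*

*Proof.* By Cauchy–Schwarz,
$$\iint U(x,y)\frac{|f(x)g(y)|}{\sqrt{d(x)d(y)}}\le\Big(\iint U(x,y)\frac{f(x)^2}{d(x)}\Big)^{1/2}\Big(\iint W(x,y)\frac{g(y)^2}{d(y)}\Big)^{1/2}\le\sqrt\gamma\,\|f\|\|g\|.\qquad\square$$

**Lemma 2.** *For $\tau>0$ and a finite-rank kernel $F$, almost surely*
$$\limsup_n\|N_n^\tau-F_n\|\le\|T^\tau-F\|.$$
*If $f,g\in L^2$ vanish on $\{d=0\}$, then $\langle R_nf,N_nR_ng\rangle\to\langle f,Tg\rangle$ almost surely.*

*Proof.* Let $E=A-\mathbb E[A\mid x_1,\dots,x_n]$. For a unit vector $v$, Hoeffding's inequality gives $\mathbb P(|v^\top Ev|>y)\le2e^{-y^2}$. A $1/4$-net of the sphere of size at most $9^n$ then gives $\mathbb P(\|E\|>4\sqrt n)\le2\cdot9^ne^{-4n}$. Together with (3), this shows that $N_n^\tau$ is almost surely within $o(1)$ of the matrix with entries $T^\tau(x_i,x_j)\mathbf 1_{i\ne j}/n$.

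The kernel of $T^\tau$ is bounded. Choose a finite-rank $F'$ with $\|T^\tau-F'\|_{HS}\le\eta$. The strong law for U-statistics with integrable kernel gives
$$n^{-2}\sum_{i\ne j}(T^\tau-F')(x_i,x_j)^2\to\|T^\tau-F'\|_{HS}^2.$$
The diagonal of $F_n'$ tends to zero uniformly, since $\max_{i\le n}f(x_i)^2/n\to0$ almost surely for $f\in L^2$. Thus $\limsup\|N_n^\tau-F_n'\|\le\eta$. Apply (2) to $F'-F$ and let $\eta\to0$ to get the first claim.

If $f$ and $g$ are supported on $\{d>\tau\}$, the second claim follows from the first and (2), by taking $F$ close to $T^\tau$. The general case follows by truncating $f$ and $g$, because $\|N_n\|,\|T\|\le1$. $\square$

**Two binomial bounds.** Fix $n\ge2$. For any node $i$, let $D_i^-$ be its number of neighbors in $[n]$. Call $i$ *$n$-deficient* if $D_i^-<nd_i/2$. Condition on $x_i$, and possibly also on $x_j$ and $A_{ij}$ for one other node $j$. Then $D_i^-$ dominates $\mathrm{Bin}(n-2,d_i)$. Markov's inequality for $e^{-D_i^-}$ gives
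$$\mathbb P(i\text{ is $n$-deficient}\mid\cdot\,)\le e^{nd_i/2-(n-2)d_i(1-1/e)}\le4e^{-nd_i/8}.\tag{4}$$
Similarly, if $Y$ is binomial with mean at most $y/2$, then
$$\mathbb P(1+Y>y)\le e^{1+(e-1)y/2-y}\le3e^{-y/8}.\tag{5}$$

## C Poincaré Inequality

*Proof of Theorem 2.* Write $r=r_\epsilon$ and $r_i=r(x_i)$. The map $t\mapsto w_t(x)$ is nondecreasing and right-continuous, and it tends to $0$ as $t\to0$. Therefore
$$r(x)<\infty\quad\Longrightarrow\quad0<r(x)\le d(x)\ \text{ and }\ w_{r(x)}(x)\ge\epsilon\, d(x).\tag{6}$$
Let $Q(x)=\{y:0<d(y)\le d(x),\ d(y)<r(x)\}$. By the definition of $r$, whether or not it is finite,
$$\int_{Q(x)}W(x,y)\,dy\le\epsilon\, d(x).\tag{7}$$

**Step 1: the graphon.** Put
$$U(x,y)=W(x,y)\,\mathbf 1\{y\in Q(x)\ \text{ or }\ r(y)\le d(x)\le\tau\}.$$
If $0<d(y)\le d(x)$ and $d(y)\le\tau$, then either $y\in Q(x)$ or $r(x)\le d(y)\le\tau$. Hence $W\,\mathbf 1\{d(x)\wedge d(y)\le\tau\}\le U+U^\top$ almost everywhere. By (7) and the choice of $\tau$, we have $\int U(x,y)\,dy\le\frac54\epsilon\, d(x)$. Lemma 1 gives $\|T-T^\tau\|\le3\sqrt\epsilon$.

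**Step 2: assigning edges.** Consider an edge $ij$ of $G_{2n}$ with $d_j\le d_i$ and $d_j\le\tau$, breaking ties arbitrarily. Below, "deficient" means $n$-deficient.

- *Type 1.* If $d_j<r_i$, assign the edge to $i$.
- *Type 2.* If $d_j\ge r_i$ and $j$ is deficient, assign it to $i$.
- *Type 3.* If $d_j\ge r_i$ and $j$ is not deficient, assign it to $j$.

We bound the number of edges of each type that a node receives.

**Step 3: type 1.** Let $O_i$ count the neighbors $j\le2n$ of $i$ with $x_j\in Q(x_i)$. Let $\mathcal B_1$ be the event that some $i\le2n$ with $O_i\ge1$ either is deficient or has $O_i>4\epsilon nd_i$.

Take a union bound over pairs $(i,j)$ with $A_{ij}=1$ and $x_j\in Q(x_i)$. Given $x_i,x_j,A_{ij}$ for such a pair, $O_i-1$ is binomial with mean at most $2\epsilon nd_i$, by (7). So (4) and (5) give
$$\mathbb P(\mathcal B_1)\le4n^2\int\!\!\int_{Q(x)}W(x,y)\cdot7e^{-\epsilon nd(x)/8}\,dy\,dx.$$
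This is at most the first term of $\beta_\epsilon(n)$. Outside $\mathcal B_1$, every node satisfies $O_i\le8\epsilon D_i^-$.

**Step 4: type 2.** Let $O_i'$ count the deficient neighbors $j\le2n$ of $i$ with $d_j\ge r_i$. It is zero if $r_i=\infty$. By (4),
$$\mathbb E[O_i'\mid x_i]\le8nd_ie^{-nr_i/8}.$$
Let $\mathcal B_2$ be the event that some $i\le2n$ with $r_i<\infty$ either is deficient or has $O_i'>\epsilon nd_i$. Such nodes have $d_i\ge r_i$, so (4) and Markov's inequality give
$$\mathbb P(\mathcal B_2)\le2n\,(4+8/\epsilon)\int e^{-nr(x)/8}\,dx.$$
Outside $\mathcal B_2$, every node satisfies $O_i'\le2\epsilon D_i^-$.

**Step 5: type 3.** Let $Z(t)=\#\{i\le2n:r_i\le t\}$. Let $\mathcal B_3$ be the event that $Z(r_i)>\epsilon nr_i$ for some $i\le2n$ with $r_i\le\tau$. Given such an $x_i$, the variable $Z(r_i)-1$ is binomial with mean at most $\epsilon nr_i/2$. By (5),
$$\mathbb P(\mathcal B_3)\le6n\int e^{-\epsilon nr(x)/8}\,dx.$$
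The function $Z$ jumps only at the points $r_i$. So outside $\mathcal B_3$ we have $Z(t)\le\epsilon nt$ for all $t\le\tau$. A node $j$ that receives edges of type 3 is not deficient and has $d_j\le\tau$. It therefore receives at most $Z(d_j)\le\epsilon nd_j\le2\epsilon D_j^-$ of them.

**Step 6: conclusion.** The three bad events have total probability at most $\beta_\epsilon(n)$. Outside them, each node $i$ receives at most $12\epsilon D_i^-$ edges. For $m\in[n,2n]$, restrict the assignment to $G_m$, where $D_i\ge D_i^-$. Lemma 1 gives
$$\|N_m-N_m^\tau\|\le2\sqrt{12\epsilon}\le7\sqrt\epsilon.$$
The Poincaré inequalities follow because $T^\tau$ and $N_m^\tau$ annihilate the signals in question.

Finally, put $\psi(z)=(z+z^2)e^{-\epsilon z/16}$. Splitting the integrals over the intervals $\Delta_k$ gives
$$\beta_\epsilon(n)\le\frac{30}{\epsilon}\sum_{k\ge0}\big(a_k+b_k(\epsilon)\big)\,\psi(n2^{-k}).$$
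We have $\sup_{z>0}\sum_{k\in\mathbb Z}\psi(z2^k)<\infty$, and $\psi(z)\to0$ as $z\to\infty$. So $\beta_\epsilon(n)\to0$ if $a_k+b_k(\epsilon)\to0$, and $\sum_j\beta_\epsilon(2^j)<\infty$ if this sequence is summable. The existence of $\tau$ is immediate from tameness. $\square$

## D Consistency for Tame Graphons

### D.1 Convergence of Poincaré constants

Let $W$ be tame. By Theorem 2, $T$ is a norm limit of Hilbert–Schmidt operators. It is therefore compact, and $W$ has discrete low spectrum.

For each integer $p\ge2$, fix $\tau_p$ as in Theorem 2 with $\epsilon=1/p$. Call an infinite set $\mathcal M\subseteq\mathbb N$ *good* if, for each $p$, almost surely $\|N_m-N_m^{\tau_p}\|\le7/\sqrt p$ for all large $m\in\mathcal M$.

Every infinite set contains a good one: choose elements $m_j$ with $\beta_{1/p}(m_j)\le2^{-j}$ for all $p\le j$, and apply Borel–Cantelli. If $W$ is strongly tame, then $\mathbb N$ itself is good, by Theorem 2 applied to the ranges $[2^j,2^{j+1}]$. Consequently, **a limit that holds almost surely along every good set holds in probability for tame $W$, and almost surely for strongly tame $W$.**

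Along a good set, Theorem 2 and Lemma 2 give $\limsup\|N_m-F_m\|\le10/\sqrt p+\|T-F\|$ for each finite-rank $F$ and each $p$. Thus, almost surely,
$$\limsup_m\|N_m-F_m\|\le\|T-F\|.\tag{8}$$

**Proposition 1.** *If $|S|>0$, then $\sigma_m(S)\to\sigma(S)$ almost surely along every good set.*

*Proof.* Define $\sigma^F$ and $\sigma_m^F$ as in Definition 1, with $F$ and $F_m$ in place of $T$ and $N_m$. Then $|\sigma^F-\sigma(S)|\le\|T-F\|$ and $|\sigma_m^F-\sigma_m(S)|\le\|N_m-F_m\|$. Since $L^2(S)$ is infinite-dimensional and $|S_m|\to\infty$, for large $m$ we have
$$(\sigma^F)^2=1-\mu_1^+\big(P_S(2F-F^2)P_S\big),\qquad(\sigma_m^F)^2=1-\mu_1^+\big(P_{S_m}(2F_m-F_m^2)P_{S_m}\big).$$
By (2), $\sigma_m^F\to\sigma^F$. Now use (8) and let $F\to T$ in norm. $\square$

### D.2 The row of a fixed node

Norm convergence does not control eigenvectors at individual nodes. This subsection supplies that control, and it holds for every graphon.

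Call a sequence $v_m\in\mathbb R^m$ *spread* if, for each $\eta>0$, there is a $C$ with the following property. For all large $m$, the vector $v_m$ is within Euclidean distance $\eta$ of a vector $v_m'$ satisfying
$$|v_m'(j)|\le C\sqrt{D_j}/m\qquad\text{for all }j\le m.\tag{9}$$
Since (9) implies $\|v_m'\|\le C$, spread sequences are bounded.

**Lemma 3.** *Fix $g\in L^2$ vanishing on $\{d=0\}$ and a node $s$. Put $u_m=\sqrt m\,N_me_s$. Almost surely:*

1. *The sequences $R_mg$ and $u_m$ are spread, and $\langle u_m,R_mg\rangle\to(Tg)(x_s)$.*
2. *If $v_m$ is spread and $h$ is continuous on $[-1,1]$, then $h(N_m)v_m$ is spread.*

*Proof.* By (3), vectors supported on $\{j:d_j>\tau\}$ with entries $O(m^{-1/2})$ satisfy (9). Truncating $g$ to $\{d>\tau,\ |g|\le1/\tau\}$ therefore shows that $R_mg$ is spread.

If $d_s=0$, then $u_m=0$ and $(Tg)(x_s)=0$. Suppose $d_s>0$, and define
$$\tilde u_m(j)=\frac{A_{sj}}{\sqrt{m\,d_sd_j}},\qquad\xi_\tau=\int_{B_\tau}\frac{W(x_s,y)}{d_s\,d(y)}\,dy.$$
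Since $\iint_{d(y)>0}W(x,y)/d(y)\le1$, almost surely $\xi_1<\infty$, and so $\xi_\tau\to0$ as $\tau\to0$. Given $x_s$, the pairs $(x_j,A_{sj})$ with $j\ne s$ are independent and identically distributed. For rational $\tau\in(0,1]$, the strong law gives
$$\sum_{j:\,d_j\le\tau}\tilde u_m(j)^2\to\xi_\tau,\qquad\langle\tilde u_m,R_mg\rangle\to(Tg)(x_s).$$
Integrability in the second limit follows from $\xi_1<\infty$ and Cauchy–Schwarz. The first limit shows that $\tilde u_m$ is spread. It remains to show that $\|u_m-\tilde u_m\|\to0$.

By (4), the expected number of $n$-deficient neighbors of $s$ in $[2n]$ is at most $8\int nd(y)e^{-nd(y)/8}\,dy$. The sum of these bounds over $n=2,4,8,\ldots$ is finite. Hence, almost surely for all large $m$, every neighbor $j$ of $s$ in $G_m$ has $D_j\ge md_j/4$.

Since $D_s/m\to d_s$, it follows that $0\le u_m\le3\tilde u_m$ entrywise for large $m$. On neighbors with $d_j>\tau$, the ratio $u_m(j)/\tilde u_m(j)$ tends to $1$ uniformly, by (3). Thus $\limsup\|u_m-\tilde u_m\|\le2\sqrt{\xi_\tau}$. Letting $\tau\to0$ proves part 1.

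The matrix $N_m$ is a contraction with nonnegative entries, and it fixes the vector $(\sqrt{D_j})_j$. It therefore preserves (9). This proves part 2 for polynomials, and uniform approximation gives the general case. $\square$

### D.3 Convergence of Paley–Wiener spaces

Let $W$ be tame and $\lambda$ regular. Write $\Phi(x)=(\varphi_1(x),\dots,\varphi_K(x))$, and let $\Phi_m$ be the $m\times K$ matrix with columns $R_m\varphi_a$.

**Proposition 2.** *Almost surely along every good set, $\dim PW_\lambda(G_m)=K$ for all large $m$. Moreover, this space has an orthonormal basis, forming the columns of a matrix $V_m$, such that*
$$\|V_m-\Phi_m\|\to0\qquad\text{and}\qquad\sqrt m\,e_s^\top V_m\to\Phi(x_s)\quad\text{for every fixed }s.$$
*In particular, $m\,\Pi_m(s,s')\to\kappa(x_s,x_{s'})$ for all fixed $s,s'$.*

*Proof.* Put $\theta=1-\lambda$ and write $T\varphi_a=\mu_a\varphi_a$. Regularity gives $\min_a\mu_a>\theta>\mu_{K+1}^+(T)$. Each $\varphi_a$ vanishes on $\{d=0\}$. By (2), (8) and the compactness of $T$,
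$$\mu_k^+(N_m)\to\mu_k^+(T)\ \text{ for each }k,\qquad\|(N_m-\mu_a)R_m\varphi_a\|\to0.$$
The first limit gives the claim on dimensions. The eigenvalues of $N_m$ on the range of $\mathrm{Id}-\Pi_m$ are below $\theta$, so
$$\|(\mathrm{Id}-\Pi_m)R_m\varphi_a\|\le\frac{\|(N_m-\mu_a)R_m\varphi_a\|}{\mu_a-\theta}\to0.$$
Also $\Phi_m^\top\Phi_m\to\mathrm{Id}$. Therefore $V_m=\Pi_m\Phi_m(\Phi_m^\top\Pi_m\Phi_m)^{-1/2}$ gives an orthonormal basis for large $m$, and $\|V_m-\Phi_m\|\to0$.

We have $N_mV_m=V_mM_m$, where $M_m=V_m^\top N_mV_m\to M=\operatorname{diag}(\mu_a)$. By Lemma 3,
$$\sqrt m\,e_s^\top V_m=u_m^\top V_mM_m^{-1}\to(T\Phi)(x_s)\,M^{-1}=\Phi(x_s).\qquad\square$$

### D.4 Gaussian elimination

*Proof of Theorem 3.* For a tuple $z$, write $\kappa[z]=(\kappa(z_a,z_b))_{a,b}$. The Cauchy–Binet formula and orthonormality give
$$\int\det\kappa[z_1,\dots,z_j]\,dz=\frac{K!}{(K-j)!}\qquad(0\le j\le K).\tag{10}$$
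In particular, $d\mathbb Q=\rho(x_1,\dots,x_K)\,d\mathbb P$ defines a probability measure.

**Step 1: comparing pivot distributions.** For $J\in[n]^K$, let $p_n(J)$ be the right side of (1) if $\Pi_n$ has rank $K$, and $0$ otherwise. Let
$$q_n(J)=n^{-K}\rho(x_J)=\det(\Phi_n[J])^2/K!,$$
where $[J]$ selects rows. Along a good set, $p_n(J)=\det(V_n[J])^2/K!$ for large $n$. Cauchy–Binet and Proposition 2 give
$$\frac1{K!}\sum_J\big(\det V_n[J]-\det\Phi_n[J]\big)^2=1-2\det(V_n^\top\Phi_n)+\det(\Phi_n^\top\Phi_n)\to0.$$
By Cauchy–Schwarz, $\sum_J|p_n(J)-q_n(J)|\to0$ along good sets, and hence in probability.

The expectation $\eta_n$ of this sum also tends to zero. Indeed,
$$\sum|p_n-q_n|=2\sum(p_n-q_n)_++\sum q_n-\sum p_n.$$
The first sum on the right is at most $1$ and tends to $0$ in probability. The other two satisfy $\mathbb E\sum p_n=\mathbb P(|J_n|=K)\to1$ and $\mathbb E\sum q_n=c_n$, where $c_n=n(n-1)\cdots(n-K+1)/n^K\to1$.

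**Step 2: change of measure.** Let $(\mathcal F_J)$ be events determined by the latent points and the edges. Suppose that relabeling the nodes by any permutation $\pi$ of $[n]$ takes $\mathcal F_J$ to $\mathcal F_{\pi J}$. Exchangeability gives $\sum_J\mathbb E[q_n(J)\mathbf 1_{\mathcal F_J}]=c_n\mathbb Q(\mathcal F_{(1,\dots,K)})$. Given $G_n$, the pivots are independent of everything else. Therefore
$$\big|\mathbb P(|J_n|=K,\ \mathcal F_{J_n})-c_n\,\mathbb Q(\mathcal F_{(1,\dots,K)})\big|\le\eta_n.\tag{11}$$
The error does not depend on the family of events. Taking $\mathcal F_J=\{x_J\in H\}$ for measurable $H\subseteq[0,1]^K$ proves part 1.

**Step 3: stability.** Let $z=(x_1,\dots,x_K)$. Under $\mathbb Q$, the matrix $\kappa[z]$ is almost surely invertible. By Cramer's rule and (10) with $j=K-1$, each diagonal entry of its inverse has expectation at most $1$. Markov's inequality for the trace of the inverse gives
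$$\mathbb Q\big(\lambda_{\min}(\kappa[z])>\delta/K\big)\ge1-\delta.\tag{12}$$

The set $[K]$ is $C$-stable for $PW_\lambda(W)$ exactly when $\lambda_{\min}(\kappa[z])\ge1/C$. If $\Pi_m$ has rank $K$, then $[K]$ is $C$-stable for $PW_\lambda(G_m)$ exactly when the same bound holds for the matrix $(m\Pi_m(i,j))_{i,j\le K}$.

By Proposition 2, the rank converges to $K$ and this matrix converges to $\kappa[z]$. The convergence is in probability if $W$ is tame and almost sure if $W$ is strongly tame. It also holds under $\mathbb Q$, since $\mathbb Q\ll\mathbb P$.

For $m\ge n$, let $\mathcal F_J^m$ be the event that $J$ is $(K/\delta)$-stable for both $PW_\lambda(W)$ and $PW_\lambda(G_m)$. By (12), $\liminf_m\mathbb Q(\mathcal F^m_{(1,\dots,K)})\ge1-\delta$, and (11) gives part 2. In the strongly tame case,
$$\liminf_n\mathbb Q\Big(\bigcap_{m\ge n}\mathcal F^m_{(1,\dots,K)}\Big)\ge1-\delta.$$
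Applying (11) to these intersections gives part 3. $\square$

## E Necessity and Proof of Theorem 1

### E.1 Failure of tameness produces leaves

**Lemma 4.** *Let $n_k=2^{k-2}$. There is an absolute constant $c>0$ such that, for every graphon, every $\epsilon\in(0,1)$ and every nonempty finite $\mathcal I\subset\{3,4,\ldots\}$,*
$$\mathbb P\Big(\max_{k\in\mathcal I}\ell(G_{n_k})\ge\frac\epsilon{64}\Big)\ge c\,\epsilon^2\min\Big\{1,\sum_{k\in\mathcal I}\big(a_k+b_k(\epsilon)\big)\Big\}.$$

*Proof.* If $0\le Y'\le Y$ and $\mathbb EY>0$, then Cauchy–Schwarz gives
$$\mathbb P(Y'>0)\ge(\mathbb EY')^2/\mathbb EY^2.\tag{13}$$

**Isolated edges.** Say that an edge $ij$ has *level* $k\in\mathcal I$ if $i,j\le n_k$ and $d_i\vee d_j\in\Delta_k$. An edge has at most one level. Let $Y$ count the edges that have a level. Then
$$\mathbb EY=\sum_{k\in\mathcal I}\binom{n_k}{2}4^{-k}a_k\ge\frac1{64}\sum_{k\in\mathcal I}a_k.$$
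Condition on $x_i,x_j,A_{ij}$ for an edge of level $k$. The expected number of other edges of $G_{n_k}$ that meet it is at most $n_k(d_i+d_j)\le1/2$. So the edge is isolated in $G_{n_k}$ with probability at least $1/2$. If $Y'$ counts the edges that are isolated at their own level, then $\mathbb EY'\ge\mathbb EY/2$.

To bound $\mathbb EY^2$, note that disjoint pairs of nodes contribute independently. For two distinct edges that meet, condition on the one of higher level $k$; the other then lies in $G_{n_k}$. By the bound above, such ordered pairs contribute at most $\mathbb EY$ in total. Hence $\mathbb EY^2\le2\mathbb EY+(\mathbb EY)^2$. An isolated edge forces $\ell=1$. By (13), the probability in the lemma is at least
$$\frac{\mathbb EY}{4(2+\mathbb EY)}.$$

**Hubs.** Now say that a node $i$ has level $k\in\mathcal I$ if $i\le n_k$ and $r_i=r_\epsilon(x_i)\in\Delta_k$. Let $Y$ count the nodes that have a level. It is a sum of independent indicators, so
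$$\mathbb EY=\frac14\sum_{k\in\mathcal I}b_k(\epsilon),\qquad\mathbb EY^2\le\mathbb EY+(\mathbb EY)^2.$$

Condition on $x_i$ for a node of level $k$, and work in $G_n$ with $n=n_k$. Suppose that $j$ is a neighbor of $i$ with $x_j\in B_{r_i}$. Let $\mathcal A$ be the event that $j$ has no neighbor among the other $n-2$ nodes, and let $D'$ be the number of neighbors of $i$ among those nodes. Given $x_i,x_j,A_{ij}$, we have $\mathbb P(\mathcal A)\ge1-nr_i\ge3/4$ and $\mathbb ED'\le nd_i$. By Cauchy–Schwarz,
$$\mathbb E\,\frac{\mathbf 1_{\mathcal A}}{1+D'}\ge\frac{\mathbb P(\mathcal A)^2}{1+\mathbb ED'}\ge\frac{9}{16(1+nd_i)}.$$
Sum over $j$, and use (6) together with $nd_i\ge nr_i>1/8$:
$$\mathbb E[\ell_i\mid x_i]\ge\frac{9(n-1)\epsilon\, d_i}{16(1+nd_i)}\ge\frac{\epsilon}{32}.$$
Since $\ell_i\le1$, it follows that $\mathbb P(\ell_i\ge\epsilon/64\mid x_i)\ge\epsilon/64$. Let $Y'$ count the nodes with $\ell_i\ge\epsilon/64$ at their own level. By (13), the probability in the lemma is at least
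$$\Big(\frac{\epsilon}{64}\Big)^2\frac{\mathbb EY}{1+\mathbb EY}.$$
The larger of the two lower bounds gives the result. $\square$

### E.2 Leaves obstruct sampling

**Lemma 5.** *Let $W$ be any graphon. Let $\theta\in(0,1/2)$ be such that $\lambda=1-\theta$ is regular, and put $\mathcal E_m=\{\ell(G_m)\ge4\theta^2\}$. Each conclusion below holds almost surely for all large $m$ at which $\mathcal E_m$ occurs.*

1. *For fixed $s$ and $C$, the set $[s]$ is not $C$-stable for $PW_\lambda(G_m)$.*
2. *If $W$ has discrete low spectrum, then $\dim PW_\lambda(G_m)>K(\lambda)$.*
3. *If $W$ has discrete low spectrum, then $\sigma_m(S)\le\sigma(S)-\theta^2$ for a set $S$ of positive measure that depends only on $W$ and $\theta$.*

*Proof.* All limits are taken over those $m$ for which $\mathcal E_m$ occurs. Choose a node $i$ with $\ell=\ell_i\ge4\theta^2$, and let $k$ be its number of leaf neighbors. Let $g$ be the unit vector equal to $k^{-1/2}$ on these leaves and zero elsewhere. Then $g\perp e_i$ and $N_mg=\sqrt\ell\,e_i$. The unit vector $f_m=(e_i+g)/\sqrt2$ satisfies
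$$\langle f_m,N_mf_m\rangle=\sqrt\ell\ge2\theta,\qquad\sum_j\sqrt{D_j}\,|f_m(j)|=\frac{\sqrt{D_i}+\sqrt k}{\sqrt2}\le\sqrt{2m}.$$
The second bound and (9) show that
$$\langle v_m,f_m\rangle\to0\quad\text{for every spread sequence }v_m.\tag{14}$$

*Part 1.* Let $\chi(z)=(z-\theta)_+$, and write $\chi(z)=zh(z)$ with $h$ continuous. The vector $v=\chi(N_m)f_m$ lies in $PW_\lambda(G_m)$, and
$$\|v\|\ge\langle f_m,\chi(N_m)f_m\rangle\ge\sqrt\ell-\theta\ge\theta.$$
For each $j\le s$, Lemma 3 and (14) give
$$\sqrt m\,v(j)=\big\langle h(N_m)\sqrt m\,N_me_j,\ f_m\big\rangle\to0.$$
So the inequality $\|v\|^2\le Cm\sum_{j\le s}v(j)^2$ fails for large $m$.

*Part 2.* Let $K=K(\lambda)$, and let $\varphi_1,\dots,\varphi_K$ be an orthonormal eigenbasis of $PW_\lambda(W)$, with $T$-eigenvalues $\mu_a>\theta$. Consider the vectors $R_m\varphi_1,\dots,R_m\varphi_K,f_m$. By Lemmas 2 and 3 and (14), their Gram matrix is $\mathrm{Id}+o(1)$, and the quadratic form of $N_m$ on them has matrix
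$$\operatorname{diag}(\mu_1,\dots,\mu_K,\sqrt\ell)+o(1).$$
By the min–max principle, $N_m$ has at least $K+1$ eigenvalues above $\theta$ for large $m$.

*Part 3.* Let $S=B_\tau\cup[0,\tau]$. As $\tau\to0$, the projections $P_S$ tend strongly to zero. Since $T_+$ is compact, we can fix $\tau$ with $\|P_ST_+P_S\|\le\theta^2$. For unit $X\in L^2(S)$ we then have $\|\mathcal LX\|\ge\langle X,\mathcal LX\rangle\ge1-\theta^2$. Thus $\sigma(S)\ge1-\theta^2$.

By (3), for each $t>0$, all leaves of $G_m$ have their latent points in $B_t$ once $m$ is large. Hence they lie in $S_m$, and their number is $o(m)$ because $|B_t|\to0$. It follows that $D_i=k/\ell=o(m)$, and (3) gives $i\in S_m$ as well.

The vector $v=g+\sqrt\ell\,e_i$ is therefore supported on $S_m$, and $\|v\|\ge1$. Since $L_mv=g-\sqrt\ell\,N_me_i$,
$$\|L_mv\|^2=1-2\ell+\ell\,\|N_me_i\|^2\le1-\ell.$$
So $\sigma_m(S)\le\sqrt{1-4\theta^2}\le1-2\theta^2\le\sigma(S)-\theta^2$. $\square$

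### E.3 Completing the proof

*Proof of Theorem 1.*

**(a) implies (c), (d) and (e).** Discrete low spectrum was shown in Appendix D.1. Proposition 1 gives (c), and the dimension statement in Proposition 2 gives (d). For (e), choose a regular $\lambda'\in(\lambda,1)$ and apply part 2 of Theorem 3 to $\lambda'$ and $\delta/2$. Since $J_n\subseteq[n]$ and $PW_\lambda(G_m)\subseteq PW_{\lambda'}(G_m)$, we may take $C=2K(\lambda')/\delta$ and $s=n$ large.

Under (a′) the set $\mathbb N$ is good. The same arguments, with part 3 of Theorem 3, give (c′), (d′) and (e′).

**Each of (c), (d) and (e) implies (b).** Fix $\theta$ as in Lemma 5. Under (c) or (d), part 3 or part 2 of that lemma, respectively, gives $\mathbb P(\mathcal E_m)\to0$. Under (e), part 1 gives $\limsup_m\mathbb P(\mathcal E_m)\le\delta$ for every $\delta>0$. In the same way, each of (c′), (d′) and (e′) shows that almost surely only finitely many $\mathcal E_m$ occur. Since $\theta$ can be taken arbitrarily small, we obtain (b) and (b′), respectively.

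**(b) implies (a).** Lemma 4 with $\mathcal I=\{k\}$ shows that $a_k+b_k(\epsilon)\to0$ for every $\epsilon$.

**(b′) implies (a′).** Suppose $\sum_k(a_k+b_k(\epsilon))=\infty$ for some $\epsilon$. For each $n$, apply Lemma 4 to a finite set of indices $k$ with $n_k\ge n$ on which the sum exceeds $1$. This gives
$$\mathbb P\Big(\sup_{m\ge n}\ell(G_m)\ge\frac{\epsilon}{64}\Big)\ge c\,\epsilon^2\qquad\text{for every }n,$$
which contradicts (b′). $\square$
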